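# The Hilbert kernel fed with its own predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hilbert kernel estimator is parameter-free, interpolates its data and is statistically consistent. Since it needs no training, its predictions can be added to its data set as they are made. We determine what this does to the estimator. Starting from $n$ real samples, we let it label fresh inputs until it holds $N$ samples, and we discard nothing. Uniformly in $N$, the estimator follows the heat flow of a logarithmic Laplacian, run for the time $\ln(\ln N/\ln n)$. We obtain an asymptotic equivalent of its excess risk for all $N\ge n$. The risk first falls from order $1/\ln n$ to order $(\ln\ln n/\ln n)^2$, reached at $N=n\ln n$. Consistency is lost at $N=n^a$ for every $a>1$. The estimator finally collapses to a constant, close to the average of the regression function under the *square* of the input density. An integral test decides which logarithmic modifications of the kernel collapse. It yields a parameter-free interpolator that has the same leading risk on real data and stays consistent after any amount of self-labelling.

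---

The Hilbert kernel estimator averages labels with weights proportional to the inverse $d$-th power of the distance, where $d$ is the input dimension. Devroye, Györfi and Krzyżak proved its consistency [1]. Mitra and Sire showed that its excess risk at a point is equivalent to $\sigma^2(x)/\ln n$, and proposed it as a basis for generative modelling without networks [2]. Other exponents were analysed in [3]. In all these results, the labels are real.

Among the advantages listed in [2] is that generated data can be appended to the data set in real time. We ask what the estimator becomes if this is done repeatedly. One might expect no effect, because a minimum-norm interpolator is unchanged by a sample that lies on its own graph. The Hilbert estimator does change, since each new sample takes weight from all the old ones.

Degradation under training on generated data is called model collapse [4]. Keeping all past data prevents it in linear regression [5] and in regular parametric models [6, 7], although specially constructed families still collapse [7]. For kernel density estimates the outcome depends on the bandwidth, and an initial improvement has been observed in experiments [8]. Improvement followed by underfitting also occurs in regularized self-distillation on fixed inputs [9]. The closest probabilistic model is nearest-neighbour colouring, in which each arriving point inherits the label of the closest earlier one [10, 11]. There the labels settle into a nontrivial partition.

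These results do not cover the Hilbert kernel, which has no bandwidth and draws equally on every length scale. We find that this gives it an exactly computable learning curve, and a collapse that occurs even without noise.

## Results and discussion

### Self-labelling and the logarithmic Laplacian

Let $X_1,X_2,\dots$ be independent inputs with density $\rho$ on a bounded set $\Omega\subset\mathbb R^d$. The estimator built from $m$ samples is

$$
\hat f_m(x)=\sum_{i\le m}w_{m,i}(x)\,y_i,\qquad
w_{m,i}(x)=\frac{K(x-X_i)}{\sum_{j\le m}K(x-X_j)},
\tag{1}
$$

with $K(z)=|z|^{-d}$ for the Hilbert kernel. The first $n$ labels are real, with regression function $f$ and noise variance $\sigma^2(x)$. The later labels are generated:

$$
y_{m+1}=\hat f_m(X_{m+1}),\qquad m\ge n. \tag{2}
$$

The evolution is governed by the operator

$$
Lg(x)=\frac1{V_d\,\rho(x)}\int_\Omega K(x-z)\,\rho(z)\,[g(x)-g(z)]\,dz, \tag{3}
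$$

where $V_d$ is the volume of the unit ball. For the Hilbert kernel and uniform $\rho$, this is a multiple of the regional logarithmic Laplacian [12]. The same integral gives the one-step bias in [2, Theorem 5].

Here is the heuristic picture. A prediction can be traced back through about $\ln(N/n)$ generations of labels. The generation at sample size $m$ applies roughly $I-L/\ln m$. Each correction is small, but their sum diverges as $N\to\infty$.

For the Hilbert kernel, put $t=\ln[(1+\ln N)/\ln n]$ and $\bar\sigma^2=\int\sigma^2\rho$. We prove the following results, stated precisely in Methods.

- **Heat flow (Theorem 1).** As $n\to\infty$, $\hat f_N-e^{-tL}f\to0$ in mean square, uniformly in $N\ge n$. This also holds when the new labels are sampled at random with mean (2).

- **Collapse (Theorem 2).** For every fixed $n$, $\hat f_N$ tends to a random constant as $N\to\infty$. For large $n$, this constant is close to $\int f\rho^2/\int\rho^2$.

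- **Learning curve (Theorem 4).** Uniformly in $N\ge n$,
$$
\mathbb E\int(\hat f_N-f)^2\rho\;\underset{n\to\infty}{\sim}\;
\frac nN\,\frac{\bar\sigma^2}{\ln n}+\int\big(e^{-tL}f-f\big)^2\rho. \tag{4}
$$

### The learning curve

At $N=n$, Eq. (4) is the integrated form of the risk formula of [2]. With $\|g\|_\rho^2=\int g^2\rho$, the successive regimes are as follows.

| Total sample size $N$ | Excess risk |
|---|---|
| $kn$, with $k$ fixed | $\bar\sigma^2/(k\ln n)$ |
| $n\ln n$ | $\lVert Lf\rVert_\rho^2(\ln\ln n/\ln n)^2$, the minimum |
| $n\,e^{b\sqrt{\ln n}}$, with $b>0$ | $b^2\lVert Lf\rVert_\rho^2/\ln n$ |
| $n^a$, with $a>1$ | $\lVert a^{-L}f-f\rVert_\rho^2>0$ |

Doubling the data by self-labelling therefore halves the risk, whereas doubling it with real labels leaves the leading term unchanged. The variance comes from narrow spikes around the noisy labels, and self-labelled neighbours make these spikes narrower.

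### Solvable cases

For uniform $\rho$ on a ball centred at the origin, every linear function satisfies $Lf=f$ (Appendix A.8). Hence, in every dimension,

$$
\hat f_N\approx\frac{\ln n}{\ln N}\,f ,
$$

and half of a linear trend is lost at $N=n^2$. For uniform $\rho$ on $(-1,1)$, the $k$-th Legendre coefficient of $f$ is multiplied by $(\ln n/\ln N)^{1+1/2+\dots+1/k}$.

### A kernel that does not collapse

The Hilbert kernel is very close to the threshold for collapse. Consider kernels that behave near the origin like

$$
K(z)\sim|z|^{-d}\,\big(\ln\ln(1/|z|)\big)^q,\qquad q\ge0.
$$

All of them have risk $\bar\sigma^2/\ln n$ on real data (Theorem 3). They collapse if and only if $q\le1$ (Theorem 2). For $q=2$, the risk tends to zero with $n$, however many generated labels are added.

### Credit assignment across generations

Mitra and Sire suggest using the weights to share credit among training samples [2]. Under (2), credit can be passed back through the generated samples to the real ones. Apply Theorem 2 to the indicator of a region $B$. For large $n$, the real samples in $B$ eventually receive a share close to $\int_B\rho^2/\int_\Omega\rho^2$, wherever the query lies. A cluster holding one fifth of the data, at ten times the density of the rest, ends up with five sevenths of the credit.

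## Conclusion

Reusing its own predictions first improves the Hilbert estimator and eventually erases its dependence on the input. Eq. (4) describes both effects, and a doubly logarithmic change of kernel removes the second.

The results concern fresh independent inputs. They do not cover autoregressive generation, where the inputs are generated too. The improved rate is still logarithmic, whereas interpolators with a tuned bandwidth attain polynomial rates [13].

## Methods

### Setting and assumptions

**Inputs.** The set $\Omega$ is open and bounded, with Lipschitz boundary. The density $\rho$ is Hölder continuous on $\Omega$ and lies between two positive constants. Let $\pi(dx)=\rho^2dx/\int\rho^2$. We write $\pi(g)$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ for the mean, inner product and norms under $\pi$. These norms are comparable to those under $dx$ and $\rho\,dx$. The excess risk is $\mathcal R(n,N)=\mathbb E\|\hat f_N-f\|_\rho^2$.

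**Kernels.** We take
$$
K(z)=|z|^{-d}\,\ell\big(\ln_+|z|^{-d}\big),
$$
where $\ell:[0,\infty)\to[1,\infty)$ is continuous and nondecreasing, and $\ell(2s)/\ell(s)\to1$. The Hilbert kernel is $\ell\equiv1$, and the family above is $\ell(s)=\ln^q(e+s)$. Define
$$
G(s)=\int_0^s\ell\;\sim\;s\,\ell(s),\qquad
t=t(n,N)=\int_{\ln n}^{1+\ln N}\frac{ds}{G(s)} .
$$

**The operator.** Consider the form
$$
\mathcal E(g)=\frac1{2V_d\int\rho^2}\iint K(x-z)\rho(x)\rho(z)\,[g(x)-g(z)]^2\,dx\,dz
$$
on all $g\in L^2(\pi)$ for which it is finite. Its domain contains the Hölder functions, and it is closed by Fatou's lemma. It is a Dirichlet form. We let $L\ge0$ be its self-adjoint operator, so that $e^{-tL}$ is a Markov semigroup. For Hölder $g$, $Lg$ is given by (3); see A.3.

**Labels.** Let $\mathcal F_j=\sigma(X_i,y_i:i\le j)$. We always assume that $(X_i)_{i>j}$ is independent of $\mathcal F_j$. Put $F_j=f$ for $0\le j<n$ and $F_j=\hat f_j$ for $j\ge n$. We use two conditions.

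- $C_{\rm Gen}$: $f$ is measurable, $|f|\le1$, $|y_i|\le1$, and $\mathbb E[y_{j+1}\mid\mathcal F_j,X_{j+1}]=F_j(X_{j+1})$ for all $j\ge0$.
- $C_{\rm Det}$: the $n$ real pairs are i.i.d., $f$ is Hölder continuous, $\sigma^2$ is bounded and continuous with $\bar\sigma^2>0$, and the later labels follow (2).

Condition $C_{\rm Gen}$ includes rule (2), sampling a binary class with probability $\hat f_m(X_{m+1})$, and copying $y_i$ with probability $w_{m,i}(X_{m+1})$.

### Rigorous results

**Theorem 1 (heat flow).** *Under $C_{\rm Gen}$,*
$$
\lim_{n\to\infty}\ \sup_{N\ge n}\ \mathbb E\big\|\hat f_N-e^{-t(n,N)L}f\big\|_2^2=0 .
$$

**Theorem 2 (integral test).** *Assume $C_{\rm Gen}$.*

*(a) If $\int_1^\infty ds/G(s)=\infty$, then for each $n\ge1$ there is a random constant $\Theta_n$ with $\mathbb E\|\hat f_N-\Theta_n\|_2^2\to0$ as $N\to\infty$. Moreover,*
$$
\mathbb E|\Theta_n-\pi(f)|=O\big((\ln\ln n)^{3/2}(\ln n)^{-1/2}\big).
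$$

*(b) If $\int_1^\infty ds/G(s)<\infty$, then $\sup_{N\ge n}\mathcal R(n,N)\to0$ as $n\to\infty$.*

**Theorem 3 (risk on real data).** *Under $C_{\rm Det}$, $\mathcal R(n,n)\sim\bar\sigma^2/\ln n$ for every admissible $\ell$.*

For $\ell\equiv1$, the pointwise version is [2, Theorem 8]. We need the extension to show that avoiding collapse has no leading-order cost.

**Theorem 4 (learning curve).** *Take the Hilbert kernel, assume $C_{\rm Det}$, and let $f$ be nonconstant. The ratio of the two sides of (4) tends to $1$ as $n\to\infty$, uniformly in $N\ge n$. In particular, $\mathcal R(n,N)\to0$ if and only if $\ln N/\ln n\to1$, and*
$$
\inf_{N\ge n}\mathcal R(n,N)\sim\mathcal R\big(n,\lceil n\ln n\rceil\big)\sim\|Lf\|_\rho^2\Big(\frac{\ln\ln n}{\ln n}\Big)^2 .
$$

We compare the running average of the estimators with a deterministic recursion, as in stochastic approximation [14]. The difficulty is that generated labels are correlated with the nearby weights. The direct bound on the resulting error, $\ln\ln m/\ln m$, exceeds the drift $1/\ln m$ that we want to identify. Lemma 2 bounds this error by the speed of the evolution itself, and Lemma 3 closes the estimate with an energy inequality.

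## References

1. L. Devroye, L. Györfi, A. Krzyżak. The Hilbert kernel regression estimate. *J. Multivariate Anal.* 65 (1998).
2. P. P. Mitra, C. Sire. AI without networks. arXiv:2106.03354.
3. D. Barzilai, G. Kornowski, O. Shamir. Beyond benign overfitting in Nadaraya–Watson interpolators. arXiv:2502.07480.
4. I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature* 631 (2024).
5. M. Gerstgrasser et al. Is model collapse inevitable? arXiv:2404.01413.
6. A. Dey, D. Donoho. Universality of the $\pi^2/6$ pathway in avoiding model collapse. Preprint (2024).
7. D. Barzilai, O. Shamir. When models don't collapse: on the consistency of iterative MLE. arXiv:2505.19046.
8. J. Kazdan et al. Collapse or thrive? arXiv:2410.16713.
9. H. Mobahi, M. Farajtabar, P. Bartlett. Self-distillation amplifies regularization in Hilbert space. *NeurIPS* (2020).
10. D. Aldous. Random partitions of the plane via Poissonian coloring. arXiv:1701.00131.
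11. A.-L. Basdevant, G. Blanc, N. Curien, A. Singh. Fractal properties of the frontier in Poissonian coloring. arXiv:2302.07254.
12. R. Y. Temgoua, T. Weth. The eigenvalue problem for the regional fractional Laplacian in the small order limit. *Potential Anal.* (2024).
13. M. Belkin, A. Rakhlin, A. Tsybakov. Does data interpolation contradict statistical optimality? arXiv:1806.09471.
14. M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités* XXXIII (1999).
15. B. Simon. A canonical decomposition for quadratic forms with applications to monotone convergence theorems. *J. Funct. Anal.* 28 (1978).
16. L. Devroye. Applications of the theory of records in the study of random trees. *Acta Inform.* 26 (1988).
17. E. O. Tuck. Some methods for flows past blunt slender bodies. *J. Fluid Mech.* 18 (1964).

## Appendix A. Proofs of the theorems

### A.1 Preliminaries

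Constants $c,C>0$ may depend on $\Omega,\rho,\ell$, and in A.6–A.7 also on $f,\sigma$. They do not depend on sample sizes or on $m_0$, a sufficiently large fixed integer. For $m\ge m_0$, set
$$
h_m^d=\frac{\ln^2m}{m},\qquad \epsilon_m=\frac{\ln\ln m}{\ln m},\qquad \ell_m=\ell(\ln m),\qquad G_m=G(\ln m)\sim\ell_m\ln m .
$$
Both $h_m$ and $\epsilon_m$ decrease. Let $K_m(z)=K(z)\mathbf 1_{|z|>h_m}$ and $S_m(x)=\sum_{i\le m}K(x-X_i)$, and define
$$
Z_m(x)=\int K_m(x-z)\rho(z)\,dz,\qquad \beta_m=\frac{Z_m}{V_d\,\rho\,G_m},
$$
$$
A_mg(x)=\frac1{Z_m(x)}\int K_m(x-z)\rho(z)g(z)\,dz .
$$
For $0<r<r'\le1$, polar coordinates give
$$
\int_{r<|z|\le r'}K=V_d\,\big[G(\ln r^{-d})-G(\ln r'^{-d})\big]. \tag{5}
$$
Since $\ell$ grows at most polynomially, $K(z)|z|^\alpha$ is locally integrable for every $\alpha>0$.

Let $D=1+\operatorname{diam}\Omega$. The Lipschitz boundary gives $|B(x,r)\cap\Omega|\ge cr^d$ for $x\in\Omega$ and $r\le D$. It also bounds by $Cr$ the volume of the part of $\Omega$ within distance $r$ of $\partial\Omega$.

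Let $Q_m$ be the event that
$$
c\,mr^d\le\#\{i\le m:|X_i-x|\le r\}\le C\,mr^d\qquad\text{for all }x\in\Omega,\ h_m\le r\le D .
$$
Apply Chernoff's bound to balls centred on an $h_m/4$-net of $\Omega$, with radii $2^jh_m/4\le 4D$. There are polynomially many, and each has expected count at least $c\ln^2m$. Hence $\mathbb P(Q_m^c)\le m^{-10}$.

**Lemma 1.**

*(a) $c\le\beta_m\le C$, $\|\beta_m-1\|_2\le C\epsilon_m$, and $\beta_m\to1$ pointwise.*

*(b) $\int K_m^2\le CmG_m^2/\ln^4m$, and $\|A_mg\|_2\le C\sqrt m\,(\ln m)^{-2}\|g\|_1$.*

*(c) $|A_mg(x)-A_mg(x')|\le C\|g\|_\infty/\ln m$ whenever $|x-x'|\le h_m$.*

*(d) The $A_m$ are uniformly bounded on $L^1$ and converge strongly to $I$.*

*(e) On $Q_m$, $S_m\ge c\,mG_m$ throughout $\Omega$, and $\int_{\Omega\cap B(X_i,h_m)}w_{m,i}\le C\epsilon_m/m$ for all $i\le m$.*

*Proof.* (a) For a large fixed $\Lambda$, a shell $\{r<|z-x|\le\Lambda r\}$ with $h_m\le r\le h_m^{1/2}$ meets $\Omega$ in volume at least $r^d$. On it, $K(x-z)\ge c\,\ell_mr^{-d}$. There are at least $c\ln m$ disjoint such shells, so $Z_m\ge cG_m$. The upper bound follows from (5).

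Replacing $\rho(z)$ by $\rho(x)$ on $\Omega$ changes $Z_m(x)$ by $O(1)$. Also, $G_m-G(\ln h_m^{-d})\le2\ell_m\ln\ln m$. With $\Delta(x)=\min(1,\operatorname{dist}(x,\partial\Omega))$, Eq. (5) therefore gives
$$
|\beta_m(x)-1|\le C\epsilon_m+G\big(\ln\Delta(x)^{-d}\big)/G_m .
$$
The function $G(\ln\Delta^{-d})$ is square integrable, and $G_m\ge\ln m$.

(b) We have $\int K_m^2\le V_d\ell_m^2h_m^{-d}$. The second claim follows from Young's inequality and (a).

(c) By (a), it suffices to show $\int|K_m(x-z)-K_m(x'-z)|\,dz\le C\ell_m$. Write $h=h_m$. Both terms are at most $\ell_mh^{-d}$, which handles $|z-x|\le3h$. For $r=|z-x|>3h$, the integrand is at most $k(r-h)-k(r+h)$, where $k$ is the decreasing radial profile of $K$. After shifting $r$, this region contributes at most
$$
C\int_{2h}^{4h}k(r)r^{d-1}dr+Ch\int_{4h}^\infty k(r)r^{d-2}dr\le C\ell_m .
$$

(d) Boundedness follows from (a) and the symmetry of $K_m$. For Lipschitz $g$, we have $\|A_mg-g\|_\infty=O(1/G_m)$, and such functions are dense.

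(e) The shell argument of (a), with counts in place of volumes, bounds $S_m$. Hence
$$
w_{m,i}(x)\le\min\Big(1,\frac{CK(x-X_i)}{mG_m}\Big)\qquad\text{on }Q_m. \tag{6}
$$
Use the bound $1$ where $|x-X_i|^d\le1/(m\ln m)$. The integral of $K$ over the rest of $B(X_i,h_m)$ is at most $C\ell_m\ln\ln m$. ∎

### A.2 An equation for the running average

Assume $C_{\rm Gen}$ and put $n_0=\max(n,m_0)$. The variables $\zeta_i=y_i-F_{i-1}(X_i)$ are bounded by $2$. Because future inputs are independent of the past, the $\zeta_i$ are martingale differences even conditionally on all the inputs.

For $m\ge n_0$, define the contribution of nearby noise,
$$
\Xi_m=\sum_{i\le m}w^\circ_{m,i}\,\zeta_i,\qquad
w^\circ_{m,i}(x)=w_{m,i}(x)\,\mathbf 1_{|x-X_i|\le h_m}\mathbf 1_{Q_m},
$$
and set $\Xi_m=0$ for $m<n_0$. For $m\ge1$, let
$$
u_m=\frac1m\sum_{j=0}^{m-1}(F_j-\Xi_j),\qquad v_m=F_m-\Xi_m-u_m,
$$
$$
\mathcal D_m=\mathbb E\|v_m\|_2^2,\qquad \bar{\mathcal D}_m=\frac1m\sum_{j=1}^{m-1}\mathcal D_j .
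$$
Then $|u_m|\le3$, $u_{m+1}=u_m+v_m/(m+1)$, $u_n=f$ and $\bar{\mathcal D}_n=0$. For $m\ge n_0$, define $R_m$ by
$$
\hat f_m=A_mu_m+\Xi_m+R_m,\qquad\text{so that}\qquad u_m-A_mu_m=R_m-v_m. \tag{7}
$$

**Lemma 2.** *For $m\ge n_0$,*
$$
\mathbb E\big(\|\Xi_m\|_1+\|R_m\|_1+\|\Xi_m\|_2^2+\|R_m\|_2^2\big)\le C\epsilon_m, \tag{8}
$$
$$
\mathbb E\|R_m\|_1\le C\epsilon_m\big(\epsilon_m+\mathcal D_m+\bar{\mathcal D}_m\big)^{1/2}. \tag{9}
$$

*Proof.* The functions $\Xi_m$ and $R_m$ are bounded, so $Q_m^c$ is negligible. Write $a=A_mu_m$ and $h=h_m$. On $Q_m$,
$$
R_m(x)=\frac1{S_m(x)}\sum_iK_m(x-X_i)\,[y_i-a(x)]+\sum_iw^\circ_{m,i}(x)\,[F_{i-1}(X_i)-a(x)] .
$$

*The far term.* Fix $x$. The compensators of $\sum_iK_m(x-X_i)y_i$ and $\sum_iK_m(x-X_i)$ in the filtration $(\mathcal F_j)$ are
$$
mZ_m(x)\Big[a(x)+\frac1m\sum_{j<m}A_m\Xi_j(x)\Big]\qquad\text{and}\qquad mZ_m(x).
$$
By Lemma 1(b), both martingale remainders have second moment at most $C(mG_m)^2/\ln^4m$. Conditional orthogonality of the $\zeta_i$ and Lemma 1(b,e) give, for $n_0\le j<m$,
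$$
\mathbb E\|A_m\Xi_j\|_2^2\le4\sum_{i\le j}\mathbb E\|A_mw^\circ_{j,i}\|_2^2\le\frac{Cm}{j\ln^4m}.
$$
Now $|a|\le3$, $S_m\ge c\,mG_m$, and $\frac1m\sum_{1\le j<m}\sqrt{m/j}\le2$. So the far term has expected $L^1$ norm at most $C/\ln^2m$.

*The near term.* By Lemma 1(e), this term and $\Xi_m$ have $L^1$ norm at most $C\epsilon_m$. With boundedness, this proves (8).

By Lemma 1(c,e) and Cauchy–Schwarz, the $L^1$ norm of the near term is also at most $C\epsilon_m(\Gamma^{1/2}+1/\ln m)$, where
$$
\Gamma=\frac1m\sum_i[F_{i-1}(X_i)-a(X_i)]^2 .
$$
Averaging over $x\in\Omega\cap B(X_i,h)$ and using Lemma 1(c),
$$
\Gamma\le C\int_\Omega\frac1{mh^d}\sum_i\mathbf 1_{|x-X_i|\le h}\,[F_{i-1}(X_i)-a(x)]^2\,dx+\frac C{\ln^2m}.
$$
Expand the square, so that the bounded random variable $a(x)$ stands outside the sums. For $p=0,1,2$, the sum $(mh^d)^{-1}\sum_i\mathbf 1_{|x-X_i|\le h}F_{i-1}(X_i)^p$ differs from its compensator by a martingale with second moment at most $C/(mh^d)=C/\ln^2m$. Replace the three sums by their compensators and reassemble the square. One more use of Lemma 1(c) gives
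$$
\mathbb E\,\Gamma\le\frac Cm\sum_{j<m}\mathbb E\|F_j-a\|_2^2+\frac C{\ln m}.
$$
By (7), $F_j-a=(F_j-\Xi_j-u_m)+\Xi_j+(R_m-v_m)$. The updating formula for a sample variance reads
$$
\sum_{j=0}^{m-1}(F_j-\Xi_j-u_m)^2=\sum_{j=1}^{m-1}\frac j{j+1}\,v_j^2 .
$$
With (8) and $\frac1m\sum_{m_0\le j<m}\epsilon_j\le C\epsilon_m$, we obtain $\mathbb E\,\Gamma\le C(\epsilon_m+\mathcal D_m+\bar{\mathcal D}_m)$. This proves (9). ∎

### A.3 Accumulation of the errors

Let $L_m$ and $\mathcal E_m$ be the operator (3) and the form $\mathcal E$ with $K_m$ in place of $K$. Then $L_m=G_m\beta_m(I-A_m)$ is self-adjoint on $L^2(\pi)$ with form $\mathcal E_m$. We have $0\le L_m\le CG_m$ and $\mathcal E_m\uparrow\mathcal E$.

For Hölder $g$, $L_mg$ converges uniformly to the integral (3). Passing to the limit in $\mathcal E_m(g,\psi)=\langle L_mg,\psi\rangle$, for $\mathcal E(\psi)<\infty$, shows that $g\in D(L)$ and that (3) holds.

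Set
$$
\gamma_m=\frac1{(m+1)G_m},\qquad P_m=I-\gamma_mL_m,\qquad U_{k,N}=P_{N-1}\cdots P_k,\qquad T_{k,N}=\sum_{m=k}^{N-1}\gamma_m .
$$
For $m\ge m_0$, $P_m$ is a self-adjoint Markov operator with $0\le P_m\le I$. It preserves $\pi$-means and contracts every $L^p(\pi)$.

**Lemma 3.** *For $N\ge k\ge n_0$,*
$$
\mathbb E\|u_N-U_{k,N}u_k\|_1\le C\sum_{m=k}^{N-1}\frac{\epsilon_m^{3/2}}m+C\epsilon_k^{1/2}\Big(\bar{\mathcal D}_k+\mathbb E\|U_{k,N}u_k-u_k\|_1\Big).
$$
*In particular, the left side is at most $C\eta_k$, where $\eta_k=(\ln\ln k)^{3/2}(\ln k)^{-1/2}$.*

*Proof.* By (7),
$$
u_{m+1}=P_mu_m+\frac{r_m}{m+1},\qquad r_m=R_m+(\beta_m-1)(u_m-A_mu_m).
$$
All sums below run over $k\le m<N$. By contraction, the left side of the lemma is at most $\mathrm{Err}=\sum\mathbb E\|r_m\|_1/(m+1)$.

By Lemma 1(a), (7) and (8), $r_m$ also satisfies the bound (9). Hence
$$
\mathbb E\|r_m\|_1\le C\epsilon_m^{3/2}+C\epsilon_m^{1/2}(\mathcal D_m+\bar{\mathcal D}_m).
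$$
Since $\epsilon_m$ decreases, exchanging the order of summation gives
$$
\sum\frac{\epsilon_m^{1/2}\bar{\mathcal D}_m}{m+1}\le\epsilon_k^{1/2}\bar{\mathcal D}_k+\sum\frac{\epsilon_m^{1/2}\mathcal D_m}{m+1}.
$$
Also, $\mathcal D_m\le2\,\mathbb E\|u_m-A_mu_m\|_2^2+C\epsilon_m$. Therefore
$$
\mathrm{Err}\le C\sum\frac{\epsilon_m^{3/2}}m+C\epsilon_k^{1/2}\Big(\bar{\mathcal D}_k+\sum\frac{\mathbb E\|u_m-A_mu_m\|_2^2}{m+1}\Big). \tag{10}
$$

We bound the last sum by the loss of energy. Using $\beta_m\ge c$, $L_m^2\le CG_mL_m$, $P_m^2\le P_m$ and $|u_m|\le3$,
$$
\begin{aligned}
\frac{c\,\|u_m-A_mu_m\|_2^2}{m+1}
&\le\gamma_m\mathcal E_m(u_m)\le\|u_m\|_2^2-\|P_mu_m\|_2^2\\
&\le\|u_m\|_2^2-\|u_{m+1}\|_2^2+\frac{6\|r_m\|_1}{m+1}.
\end{aligned}
$$
The differences telescope, and $\|u_k\|_2^2-\|u_N\|_2^2\le6\|u_N-u_k\|_1$. So the last sum in (10) is at most $C(\mathbb E\|U_{k,N}u_k-u_k\|_1+\mathrm{Err})$. For large $m_0$, the term $C\epsilon_k^{1/2}\mathrm{Err}$ can be absorbed into the left side of (10). The final claim follows from $\sum_{m\ge k}\epsilon_m^{3/2}/m\le C\eta_k$. ∎

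### A.4 The continuum limit

The next lemma is a time-dependent variant of monotone convergence for quadratic forms [15].

**Lemma 4.** *(a) There is $\lambda>0$ such that $\mathcal E(g)\ge\mathcal E_m(g)\ge\lambda\|g-\pi(g)\|_2^2$ for all $m\ge m_0$.*

*(b) For every $g\in L^2$, $\sup_{N\ge k}\|U_{k,N}g-e^{-T_{k,N}L}g\|_2\to0$ as $k\to\infty$.*

*Proof.* (a) The kernel is bounded below on $\Omega-\Omega$. If $\pi(g)=0$, then
$$
\mathcal E_m(g)\ge c\iint_{|x-z|>h_m}[g(x)-g(z)]^2\,d\pi\,d\pi\ge c\,(2-Ch_m^d)\|g\|_2^2 .
$$

(b) For $\phi\in D(L)$, define
$$
\omega_m(\phi)=\sup\big\{|\langle\psi,(L-L_m)\phi\rangle|:\ \pi(\psi)=0,\ \mathcal E_m(\psi)\le1\big\}.
$$
We first show that $\omega_m(\phi)\to0$. By (a), any sequence of admissible $\psi_m$ has a subsequence converging weakly to some $\psi$. For fixed $j$, $\mathcal E_j(\psi)\le\liminf\mathcal E_j(\psi_m)\le1$, so $\mathcal E(\psi)\le1$. For $m\ge j$, Cauchy–Schwarz for the form $\mathcal E_m-\mathcal E_j$ gives
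$$
|\mathcal E_m(\psi_m,\phi)-\mathcal E_j(\psi_m,\phi)|\le[\mathcal E(\phi)-\mathcal E_j(\phi)]^{1/2}.
$$
Let $m\to\infty$ along the subsequence, and then let $j\to\infty$. We get $\mathcal E_m(\psi_m,\phi)\to\mathcal E(\psi,\phi)=\langle\psi,L\phi\rangle$. This is also the limit of $\langle\psi_m,L\phi\rangle$, which proves the claim.

The seminorms $\omega_m$ are bounded by a fixed multiple of the graph norm of $L$. They therefore tend to zero uniformly on sets that are relatively compact in that norm.

By density and contraction, we may assume $g\in D(L^2)$. Its orbit $s\mapsto e^{-sL}g$ is continuous in the graph norm and converges as $s\to\infty$, so it is relatively compact. Put $\phi_m=e^{-T_{k,m}L}g$ and $\delta_m=U_{k,m}g-\phi_m$. Then $\pi(\delta_m)=0$ and
$$
\delta_{m+1}-\delta_m=-\gamma_mL_m\delta_m+\gamma_m(L-L_m)\phi_m+O(\gamma_m^2).
$$
This increment has norm $O(1/m)$, with constants depending on $g$. Hence
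$$
\begin{aligned}
\|\delta_{m+1}\|_2^2&\le\|\delta_m\|_2^2-2\gamma_m\mathcal E_m(\delta_m)+2\gamma_m\omega_m(\phi_m)\mathcal E_m(\delta_m)^{1/2}+O(m^{-2})\\
&\le(1-\lambda\gamma_m)\|\delta_m\|_2^2+\gamma_m\omega_m(\phi_m)^2+O(m^{-2}).
\end{aligned}
$$
Since $\delta_k=0$, induction gives $\|\delta_N\|_2^2\le\lambda^{-1}\sup_{m\ge k}\omega_m(\phi_m)^2+O(1/k)$. This tends to zero. ∎

### A.5 Heat flow and collapse

*Proof of Theorem 1.* Comparison of the sum with an integral gives
$$
t(n,N)=T_{n,N}+\int_{\ln N}^{1+\ln N}\frac{ds}{G(s)}+O(1/n), \tag{11}
$$
so $t-T_{n,N}\to0$ uniformly in $N$. Lemmas 3 and 4 with $k=n$ then give $\sup_N\mathbb E\|u_N-e^{-tL}f\|_1\to0$. The orbit of $f$ is relatively compact, so $A_N\to I$ uniformly on it by Lemma 1(d). By (7) and (8), $\sup_N\mathbb E\|\hat f_N-e^{-tL}f\|_1\to0$. Both functions are bounded by $1$, so mean-square convergence follows. ∎

*Proof of Theorem 2.* (a) Fix $n$. Lemma 3 gives $\mathbb E|\pi(u_N)-\pi(u_k)|\le C\eta_k$ for $N\ge k\ge n_0$. Thus $\pi(u_k)$ converges in $L^1(\mathbb P)$ to some $\Theta_n$, with $\mathbb E|\pi(u_k)-\Theta_n|\le C\eta_k$. By Lemmas 3 and 4(a),
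$$
\mathbb E\|u_N-\Theta_n\|_1\le C\eta_k+3e^{-\lambda T_{k,N}} .
$$
By hypothesis, $T_{k,N}\to\infty$ as $N\to\infty$. Let $N\to\infty$ and then $k\to\infty$. Since $A_N$ fixes constants, (7), (8) and Lemma 1(d) transfer the convergence to $\hat f_N$. Boundedness upgrades it to mean square. For $n\ge m_0$, taking $k=n$ gives the bound on $\Theta_n-\pi(f)$.

(b) Here $\sup_Nt(n,N)\to0$, and Theorem 1 applies. ∎

### A.6 The risk on real data

Let $b_m(x)=\sum_{i\le m}w_{m,i}(x)[f(X_i)-f(x)]$.

**Lemma 5.** *(a) If $f$ is Hölder continuous, then $\|b_m\|_\infty\le C/G_m$ on $Q_m$.*

*(b) For bounded continuous $\sigma^2$, $\ m\ln m\;\mathbb E\big[\sigma^2(X_1)\|w_{m,1}\|_\rho^2\big]\to\int\sigma^2\rho$.*

*Proof.* (a) Let $\alpha$ be the Hölder exponent. Points within $h_m$ of $x$ contribute at most $Ch_m^\alpha$. By (6), a dyadic shell of radius $r\ge h_m$ contributes at most $Cr^\alpha\ell(\ln_+r^{-d})/G_m$. These contributions sum to $O(1/G_m)$.

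(b) Fix $x$ and let $S'=\sum_{i=2}^mK(x-X_i)$. With probability tending to one, none of these points has $|x-X_i|^d\le1/(m\ln m)$. The remaining points within $h_m$ contribute $O(m\ell_m\ln\ln m)=o(mG_m)$ in mean. Chebyshev's inequality and Lemma 1(a,b) handle the points beyond $h_m$. Thus $S'/(mG_m)\to V_d\rho(x)$ in probability.

In the integral over $X_1$, substitute $X_1=x+z/(m\ln m)^{1/d}$. For fixed $z\ne0$, $K(x-X_1)\sim mG_m|z|^{-d}$. Hence $w_{m,1}(x)\to(1+V_d\rho(x)|z|^d)^{-1}$ in probability. On the event $Q_{m-1}$ for the sample $X_2,\dots,X_m$, this weight is at most $\min(1,C|z|^{-d})$, and the complementary event is negligible. Dominated convergence in $(x,z)$ completes the proof, since
$$
\int_{\mathbb R^d}\frac{\rho(x)\,dz}{(1+V_d\rho(x)|z|^d)^2}=1. \qquad∎
$$

*Proof of Theorem 3.* The bias–variance decomposition is
$$
\mathcal R(n,n)=\mathbb E\|b_n\|_\rho^2+n\,\mathbb E\big[\sigma^2(X_1)\|w_{n,1}\|_\rho^2\big].
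$$
Apply Lemma 5. ∎

### A.7 The learning curve

We prove Theorem 4. Here $G_m=\ln m$, and we rescale so that $|f|\le1$. Under (2), $\hat f_N=\sum_{i\le n}W_{N,i}\,y_i$, where the $W_{N,i}\ge0$ sum to one and depend only on the inputs. By symmetry among the real samples, $\mathcal R=\mathcal B+\mathcal V$, with
$$
\mathcal B=\mathbb E\Big\|\sum_{i\le n}W_{N,i}f(X_i)-f\Big\|_\rho^2,\qquad
\mathcal V=n\,\mathbb E\big[\sigma^2(X_1)\|W_{N,1}\|_\rho^2\big].
$$
To prove uniformity, it suffices to treat sequences $(n,N)$ along which $t$ converges in $[0,\infty]$.

Suppose first that the limit is positive. Theorem 1 with noiseless labels gives $\mathcal B=\|e^{-tL}f-f\|_\rho^2+o(1)$. Applied with independent random signs as the real labels, it gives $n\,\mathbb E\|W_{N,1}\|_2^2\to0$, so $\mathcal V\to0$. By Lemma 4(a),
$$
\|e^{-tL}f-f\|_2\ge(1-e^{-\lambda t})\,\|f-\pi(f)\|_2, \tag{12}
$$
which stays bounded away from zero. This proves (4) in this case.

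From now on $t\to0$. Then $\ln N\sim\ln n$ and $t\sim(1+\ln(N/n))/\ln n$, so
$$
\epsilon_n^{3/2}=o(t),\qquad\epsilon_n=o(\sqrt t).
$$
Also, $\|e^{-tL}f-f\|_\rho\sim t\|Lf\|_\rho$, and $Lf\ne0$ by Lemma 4(a).

**The bias term.** In this step the real labels are noiseless, so $\Xi_m=0$. Telescoping gives
$$
U_{n,N}f-f=-\sum_{m=n}^{N-1}\gamma_m\,U_{m+1,N}L_mf .
$$
We know that $L_mf\to Lf$ uniformly. Lemma 4(b), applied to $Lf$, therefore gives $U_{n,N}f-f=-T_{n,N}Lf+o(t)$ in $L^2$. The same identity shows that $\|U_{n,m}f-f\|_1\le Ct$ for $n\le m\le N$. For these $m$, Lemma 3 yields
$$
\mathbb E\|u_m-U_{n,m}f\|_1\le C\epsilon_n^{3/2}\,t\ln n+C\epsilon_n^{1/2}\,t=o(t).
$$
In particular, $\mathbb E\|u_m-f\|_1\le Ct$. Since $f-A_mf=L_mf/(\beta_m\ln m)$, Eqs. (7) and (8) give $\mathcal D_m\le C\,\mathbb E\|v_m\|_1\le C(\epsilon_n+t)$. By (9), $\mathbb E\|R_N\|_1=o(t)$. Now Lemma 1(a,d) and (11) give
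$$
\hat f_N-f=-\frac{L_Nf}{\beta_N\ln N}+A_N(u_N-f)+R_N=-t\,Lf+o(t)\quad\text{in }L^1(\mathbb P\otimes\pi). \tag{13}
$$

To pass to $L^2$, we bound a third moment. Given the inputs and $x$, draw $I_1$ with probabilities $w_{N,i}(x)$. As long as $I_k>n$, draw $I_{k+1}$ with probabilities $w_{I_k-1,i}(X_{I_k})$. Let $\nu$ be the number of drawn indices exceeding $n$. Iterating the identity
$$
\hat f_m-f=b_m+\sum_{n<j\le m}w_{m,j}\,(\hat f_{j-1}-f)(X_j)
$$
and using Lemma 5(a), we obtain on $\bigcap_{m\ge n}Q_m$
$$
|\hat f_N(x)-f(x)|\le\frac C{\ln n}\,\mathbb E[1+\nu\mid\text{inputs}].
$$

The conditional probability of a path $i_1>\dots>i_k$ is symmetric in $X_1,\dots,X_{i_k-1}$. After averaging over the inputs, $I_1$ is therefore uniform on $\{1,\dots,N\}$, and each next index is uniform on the smaller ones. This is the ancestral line of a random recursive tree [16]. Given which indices above $j$ are visited, $j$ is visited with probability $1/j$. So $\nu$ is a sum of independent Bernoulli$(1/j)$ variables, $n<j\le N$, and $\mathbb E(1+\nu)^3\le C(1+\ln(N/n))^3$.

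The event $\bigcap_{m\ge n}Q_m$ fails with probability $O(n^{-9})$, so $\mathbb E\|\hat f_N-f\|_3^3\le Ct^3$. Interpolation between $L^1$ and $L^3$ shows that (13) holds in $L^2$. Hence
$$
\mathcal B\sim t^2\|Lf\|_\rho^2. \tag{14}
$$

**The variance term.** Write
$$
W_{m,1}=w_{m,1}+\widetilde W_m,\qquad
\widetilde W_m=\sum_{n<j\le m}w_{m,j}\,Y_j,\qquad Y_j=W_{j-1,1}(X_j)\in[0,1].
$$
Put $\tau=t+\epsilon_n$ and $\widetilde V=n\max_{n\le m\le N}\mathbb E\|\widetilde W_m\|_2^2$. We show that $\widetilde V=o(\tau^2)$.

Let $M_m=1+\sum_{n<j\le m}Y_j$, so that $1\le M_m\le m$. On $Q_m$, Eq. (6) gives $\int w_{m,j}\,\rho\le C/m$, and hence $\mathbb E[Y_{m+1}\mid\mathcal F_m]\le CM_m/m$. Since $M_{m+1}^2\le M_m^2+3M_mY_{m+1}$, there is a constant $\kappa$ such that $\mathbb EM_{m+1}^2\le(1+\kappa/m)\,\mathbb EM_m^2$. Thus $\mathbb EM_m^2\le C(N/n)^\kappa$ for $n\le m\le N$.

Choose $r$ by $r^d=(N/n)^\kappa/n$. On $Q_m$, split $\widetilde W_m(x)$ according to whether $|x-X_j|$ exceeds $r$.

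- By (6) and Minkowski's inequality, the far part has $L^2$ norm at most $CM_mr^{-d/2}/(m\ln m)$. Its expected squared norm is at most $C/(n\ln^2n)$.

- By Jensen's inequality, the square of the near part is at most $\sum_jw_{m,j}\mathbf 1_{|x-X_j|\le r}Y_j^2$. By (6),
$$
\int_{\Omega\cap B(X_j,r)}w_{m,j}\le C\,\frac{1+\ln(r^dm\ln m)}{m\ln m}\le\frac{C\tau}m .
$$
Moreover, $n\,\mathbb EY_j^2=n\,\mathbb E\|W_{j-1,1}\|_\rho^2\le C(1/\ln n+\widetilde V)$, by Lemma 5(b) with $\sigma\equiv1$.

The events $Q_m^c$ are negligible, so
$$
\widetilde V\le\frac C{\ln^2n}+C\tau\Big(\frac1{\ln n}+\widetilde V\Big).
$$
Since $\tau\to0$ and $\tau\ln n\to\infty$, we get $\widetilde V\le C\tau/\ln n=o(\tau^2)$. Minkowski's inequality and Lemma 5(b) now give
$$
\sqrt{\mathcal V}=(1+o(1))\sqrt{\frac{n\bar\sigma^2}{N\ln n}}+o(\tau). \tag{15}
$$

If $N/n\le\sqrt{\ln n}$, then $\epsilon_n^2=o(n/(N\ln n))$. Otherwise $\epsilon_n\le Ct$. In both cases $\tau^2\le C[n/(N\ln n)+t^2]$, so (14) and (15) prove (4).

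**Consequences.** The consistency criterion follows from (4) and (12). At $N=\lceil n\ln n\rceil$, the first term of (4) is $O(\ln^{-2}n)$ and $t\sim\epsilon_n$, which gives the stated risk. Conversely, a risk of order $\epsilon_n^2$ forces $t\to0$ by (12), and $N/n\ge c\ln n/(\ln\ln n)^2$ by the first term of (4). Hence $t\ge(1-o(1))\epsilon_n$, and no choice of $N$ does asymptotically better. ∎

### A.8 Eigenfunctions for uniform inputs

Take the Hilbert kernel on the unit ball, and let $f(x)=v\cdot x$. The distance from $x$ to the boundary in direction $\theta$ is $s(\theta)=-x\cdot\theta+\sqrt{1-|x|^2+(x\cdot\theta)^2}$. The square root is even in $\theta$, so
$$
Lf(x)=-\frac1{V_d}\int_{S^{d-1}}(v\cdot\theta)\,s(\theta)\,d\theta
=\frac1{V_d}\int_{S^{d-1}}(v\cdot\theta)(x\cdot\theta)\,d\theta=v\cdot x .
$$

On $(-1,1)$, we recover an identity of Tuck [17]:
$$
Lx^k=\frac12\sum_{j=0}^{k-1}x^{k-1-j}\int_{-1}^1\operatorname{sgn}(x-z)\,z^j\,dz
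=\Big(1+\frac12+\dots+\frac1k\Big)x^k+\text{terms of lower degree}.
$$
A symmetric operator that is triangular on the monomials is diagonal on the orthogonal polynomials. The Legendre polynomials are therefore eigenfunctions of $L$, with the harmonic numbers as eigenvalues.
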